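\documentclass[12pt,twoside]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}_0}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\htop}{h_{\mathrm{top}}}
\DeclareMathOperator{\dv}{div}

\title[Trajectories of stationary mean field games]
{Trajectories of stationary mean field games with vanishing potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the stationary first-order mean field game on the torus $\T^d$ with
current $j\neq0$, potential $\epsilon V$ and a coupling $g$ such that
$g'(1)>0$ or $g'(1)<-|j|^2$. This system has a smooth solution near the
integrable one, and we ask how its players move. If $V$ may depend smoothly on
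$\epsilon$, the flows of the players are, up to smooth conjugacy, exactly the
flows of $j+\epsilon^2Y_\epsilon$, where $Y_\epsilon$ is an arbitrary smooth
family of divergence-free fields of mean zero. For $d\geq3$, all small
potentials give quasi-periodic motion if and only if $j$ is Diophantine;
otherwise arbitrarily small potentials give positive metric entropy. For fixed
$V$ the topological entropy is $O(\epsilon^2)$, and some $V$ attains this order
if and only if $j$ satisfies at least three independent integer relations.
\end{abstract}

\maketitle

{\bf Keywords:} Mean field games, vanishing potential, KAM theory, entropy,
Nash--Moser theorem

{\bf Mathematics Subject Classification numbers:} 35Q89, 37J40, 37B40, 58C15

\section{Introduction}
Mean field games were proposed by Lasry and Lions \cite{LL07} and by Huang,
Malham\'e and Caines \cite{HMC06} as a model for equilibria of very large
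populations. We work with the stationary first-order system on
$\T^d=\R^d/\Z^d$,
\begin{equation*}
\left\{
\begin{array}{l}
\frac12|p+\nabla u|^2+W(x)=g(m)+\bar H,\\[2pt]
\dv\big(m(p+\nabla u)\big)=0,\\[2pt]
\int m(p+\nabla u)\,dx=j,\qquad \int m\,dx=1,\qquad \int u\,dx=0.
\end{array}
\right. \leqno{(E)_{W,j}}
\end{equation*}
The data are the current $j\in\R^d\setminus\{0\}$, a smooth coupling
$g:(0,\infty)\to\R$ and a smooth potential $W$. We look for functions $u$ and
$m>0$, a vector $p$ and a number $\bar H$. Prescribing $j$ instead of $p$
follows Gomes, Nurbekyan and Prazeres \cite{GNP18}. For $W=0$ the system is
integrable, with the trivial solution
$(u,m,p,\bar H)=(0,1,j,\frac12|j|^2-g(1))$.

For $d=1$ and $W=\epsilon V$, Cai, Qi, Tan and Su \cite{CQTS18} studied the
convergence to the trivial solution and its rate. They also suggested that KAM
theory should play a part in higher dimension. Throughout this paper we assume
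\begin{equation*}
\gamma:=g'(1)>0\qquad\text{or}\qquad \gamma<-|j|^2. \leqno{(A)}
\end{equation*}
The second alternative corresponds to the case $m^*(j)<1$ of \cite{CQTS18}.
Under $(A)$ the equations have no small divisors. In any dimension, a small $W$
determines a unique smooth solution near the trivial one
(Lemma~\ref{existence}). We write $m[W]$ for its density and
$v[W]=p+\nabla u$ for its velocity.

Up to a reversal of time, which depends on sign conventions, the players follow
the flow of $v[W]$. On the circle this flow is always conjugate to a rotation.
In higher dimension the convergence of $(u,m)$ says little about it over long
times. Our goal is to answer the following question:
\begin{center}
\emph{Which dynamics of the players remain possible when the potential vanishes?}
\end{center}
One might expect strong restrictions, because $v[W]$ is locally a Euclidean
gradient and is governed by one small scalar function. It turns out that, up to
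conjugacy, the only restrictions near the constant field $j$ are the invariant
density and the value of the current.

All spaces of functions and fields carry the $C^\infty$ topology. Let $\X$ be
the space of smooth divergence-free vector fields of mean zero. A \emph{smooth
family} is jointly smooth in $x$ and $\epsilon\in[0,\epsilon_0)$ for some
$\epsilon_0>0$.

\begin{theorem}\label{main1}
Assume $(A)$.
\begin{itemize}
\item[(i)] For every smooth family of functions $V_\epsilon$ there are smooth
families of fields $Y_\epsilon\in\X$ and of diffeomorphisms $\Phi_\epsilon$,
with $\Phi_0=\id$, such that for small $\epsilon$
\begin{equation}\label{conj}
(\Phi_\epsilon)_*(j+\epsilon^2Y_\epsilon)=v[\epsilon V_\epsilon],\qquad
(\Phi_\epsilon)_*dx=m[\epsilon V_\epsilon]\,dx .
\end{equation}
\item[(ii)] Conversely, for every smooth family $Y_\epsilon\in\X$ there are
smooth families $V_\epsilon$ and $\Phi_\epsilon$, with $\Phi_0=\id$, such that
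\eqref{conj} holds for small $\epsilon$.
\item[(iii)] Fix a neighborhood of $0$ in $C^\infty(\T^d)$. For every
sufficiently small $Y\in\X$ there are $W$ in this neighborhood and a
diffeomorphism carrying $j+Y$ to $v[W]$ and $dx$ to $m[W]\,dx$.
\end{itemize}
\end{theorem}

The small divisors, absent from the equations, reappear in the trajectories.
Recall that $j$ is \emph{Diophantine} if $|k\cdot j|\geq\kappa|k|^{-\tau}$ for
some $\kappa,\tau>0$ and all $k\in\Z^d\setminus\{0\}$. Put
\[
\Gamma=\{k\in\Z^d:k\cdot j=0\},\qquad \rho=\operatorname{rank}\Gamma\leq d-1 .
\]
The entropy of a vector field means that of its time-one map.

\begin{theorem}\label{main2}
Assume $(A)$ and $d\geq3$.
\begin{itemize}
\item[(a)] If $j$ is Diophantine, then $v[W]$ is smoothly conjugate to the
constant field $j$ for all sufficiently small $W$.
\item[(b)] If $j$ is not Diophantine, then there are arbitrarily small $W$ for
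which $v[W]$ has positive metric entropy with respect to $m[W]\,dx$.
\item[(c)] If $j$ is not Diophantine and $\rho\leq2$ (the latter is automatic
for $d=3$), then for each $V$ in a residual subset of $C^\infty(\T^d)$ there is
a sequence $\epsilon_n\to0^+$ with $\htop(v[\epsilon_nV])>0$.
\end{itemize}
\end{theorem}

In case (b), by Ruelle's inequality, a positive fraction of the population has
a positive Lyapunov exponent.

To describe the limit for a fixed $V$, write $\partial_X=X\cdot\nabla$. Let
$\langle\cdot\rangle$ be the projection that keeps the Fourier modes in
$\Gamma$, and let $\Pi$ be the $L^2$-orthogonal projection onto $\X$. By $(A)$
the operator $\gamma\Delta+\partial_j^2$ is elliptic, so we can define a
function $\phi_V$ of mean zero and the \emph{drift} $S_V$ by
\begin{equation}\label{drift}
(\gamma\Delta+\partial_j^2)\phi_V=\int V\,dx-V,\qquad
S_V=-\Pi\big\langle (D^2\phi_V)^2j\big\rangle .
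\end{equation}

\begin{theorem}\label{main3}
Assume $(A)$ and let $V\in C^\infty(\T^d)$.
\begin{itemize}
\item[(i)] Let $x_\epsilon(t)\in\R^d$ be the orbit of $v[\epsilon V]$ starting
at $x$. As $\epsilon\to0$, the curve $x_\epsilon(t/\epsilon^2)-tj/\epsilon^2$
converges to the orbit of $S_V$ starting at $x$, uniformly in $x$ and for
bounded $t$. Every $S\in\X$ with $\partial_jS=0$ is the drift of some
potential.
\item[(ii)] We have
$\limsup_{\epsilon\to0}\epsilon^{-2}\htop(v[\epsilon V])\leq\htop(S_V)<\infty$.
If $\rho\leq2$, then $\htop(v[\epsilon V])=o(\epsilon^2)$.
\item[(iii)] If $\rho\geq3$, there are $c>0$ and a nonempty open set of
potentials, each of which satisfies $\htop(v[\epsilon V])\geq c\,\epsilon^2$
for all small $\epsilon>0$.
\end{itemize}
\end{theorem}

Thus, for $d\geq3$, every fixed $V$ gives zero entropy for all small $\epsilon$
if and only if $j$ is Diophantine.

\begin{Remark}
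The drift is a quadratic effect of the same kind as the Stokes drift of a wave.
For $d=3$, $j=(1,0,0)$ and $V=\cos2\pi(x_1+x_2)+\cos2\pi(x_1+x_3)$, formula
\eqref{drift} gives
\[
S_V=-\frac{\cos2\pi(x_2-x_3)}{2(1+2\gamma)^2}\,(2,1,1).
\]
In particular the power $\epsilon^2$ in \eqref{conj} cannot be raised. We make
no claim when $-|j|^2\leq g'(1)\leq0$.
\end{Remark}

Weak KAM theory was connected with first-order games by Cardaliaguet
\cite{Car13}; see also \cite{Ni24}. We know of no earlier description of the
flows that such equilibria can carry. The closest results belong to Hamiltonian
dynamics, since the graph of $v[W]$ is an invariant Lagrangian torus of
$\frac12|\xi|^2+W-g(m[W])$. Ma\~n\'e \cite{Man92} placed any flow on an
invariant graph by adding a term linear in $\xi$. Tao \cite{Tao17}
characterized the nonsingular flows that embed in a potential well, using
Nash's theorem to pass to a space of higher dimension. In Theorem~\ref{main1}
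there is no linear term and no extra dimension, the metric is the given flat
one, and the potential is small.

One can also read $v[W]$ as a steady flow in a medium of scalar conductivity
$m[W]$. Briane and Milton \cite{BM15} study which currents have this form when
no change of variables is allowed. In dimension three such flows have been
described as non-chaotic because their helicity vanishes \cite{Les24}.
Theorem~\ref{main2} shows that this argument does not apply to recurrent motion
on the torus.

The main step is Proposition~\ref{realization}. There we invert a linearized
conjugacy equation without any arithmetic condition, by a differential
operator. We use Nash's device of reducing such a problem to pointwise linear
algebra \cite{Nas56}, in the spirit of Gromov's treatment of underdetermined
operators \cite[Section~2.3]{Gro86}. Theorem~\ref{main2}(a) is an application
of classical KAM theory, and the positive metric entropy in (b) comes from a
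theorem of Berger and Turaev \cite{BT19}.

The plan is the following. Section~\ref{direct} constructs the solution and
proves Theorem~\ref{main1}(i). Section~\ref{converse} proves the converse
statements. Section~\ref{arith} treats Diophantine and non-Diophantine currents
in turn, and Section~\ref{rate} contains the proof of Theorem~\ref{main3}.

\section{Mean field games with small potential}\label{direct}

\begin{lemma}\label{existence}
For $W$ in an open neighborhood $\mathcal W$ of $0$, the system $(E)_{W,j}$ has
exactly one smooth solution near the trivial one, and it depends smoothly on
$W$. If $g$ is strictly increasing, there is no other smooth solution. For a
smooth family $V_\epsilon$ we have
\begin{equation}\label{first}
m[\epsilon V_\epsilon]=1-\epsilon\Delta\phi_{V_0}+O(\epsilon^2),\qquad
v[\epsilon V_\epsilon]=j+\epsilon\nabla\partial_j\phi_{V_0}+O(\epsilon^2).
\end{equation}
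\end{lemma}

\begin{proof}
Take $u\in C^{2,\alpha}$ of mean zero and $m\in C^{1,\alpha}$. The
linearization at the trivial solution maps $(\dot u,\dot m,\dot p,\dot H)$ to
\[
\Big(j\cdot\dot p+\partial_j\dot u-\gamma\dot m-\dot H,\quad
\Delta\dot u+\partial_j\dot m,\quad \dot p+j\!\int\dot m,\quad\int\dot m\Big),
\]
where the second entry has mean zero. The last two entries and the mean of the
first determine $\int\dot m$, $\dot p$ and $\dot H$. Eliminating $\dot m$
leaves an equation for $(\gamma\Delta+\partial_j^2)\dot u$. So the
linearization is invertible, and the implicit function theorem applies.

After eliminating $m$, the function $u$ solves a quasilinear elliptic equation
with smooth coefficients, so it is smooth. By Schauder estimates the
linearization at this solution is invertible in every H\"older class, which
gives smooth dependence on $W$. To first order we have $\dot p=0$, and
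$\dot m=-\Delta\phi_{V_0}$, $\dot u=\partial_j\phi_{V_0}$ solve the linearized
system. This is \eqref{first}.

Global uniqueness is the argument of \cite{LL07}. For two solutions with the
same current,
\begin{align*}
0&=\int(v_1-v_2)\cdot(m_1v_1-m_2v_2)\,dx\\
&=\int\frac{m_1+m_2}2|v_1-v_2|^2+(m_1-m_2)\big(g(m_1)-g(m_2)\big)\,dx .\qedhere
\end{align*}
\end{proof}

We record two facts about a diffeomorphism $\Phi=\id+\chi$ with $\chi$
periodic. First, if $\Phi_*dx=m\,dx$ and $\dv X=0$, then
\begin{equation}\label{mean}
\int m\,\Phi_*X\,dx=\int(X+\partial_X\chi)\,dx=\int X\,dx .
\end{equation}
Second, we identify fields with $1$-forms by the flat metric, so that a
\emph{closed} field is a constant plus a gradient. With $G=D\Phi^TD\Phi$, the
pullback of the form $\Phi_*X$ is $GX$. Hence $\Phi_*X$ is closed if and only
if $GX$ is closed. If $\Phi=\id+\epsilon\nabla\phi+\epsilon^2\zeta$, then
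\begin{equation}\label{G}
\begin{gathered}
D\Phi=I+\epsilon M,\qquad G=I+2\epsilon D^2\phi+\epsilon^2E,\\
\text{where}\quad M=D^2\phi+\epsilon D\zeta,\qquad E=D\zeta+D\zeta^T+M^TM .
\end{gathered}
\end{equation}
At $\epsilon=0$,
\begin{equation}\label{Ej}
Ej=\partial_j\zeta+\nabla(\zeta\cdot j)+(D^2\phi)^2j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main1}(i)]
Put $m_\epsilon=m[\epsilon V_\epsilon]$ and $\phi=\phi_{V_0}$. Following Moser
\cite{Mos65}, let $\Phi_\epsilon$ be the flow, in the time $\epsilon$, of the
field $-m_\epsilon^{-1}\nabla\Delta^{-1}\partial_\epsilon m_\epsilon$. Then
$(\Phi_\epsilon)_*dx=m_\epsilon\,dx$, and \eqref{first} gives
$\Phi_\epsilon=\id+\epsilon\nabla\phi+O(\epsilon^2)$.

The field $X_\epsilon=\Phi_\epsilon^*v[\epsilon V_\epsilon]$ is divergence-free,
and its mean is $j$ by \eqref{mean}. Differentiate
$v[\epsilon V_\epsilon]\circ\Phi_\epsilon=D\Phi_\epsilon X_\epsilon$ at
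$\epsilon=0$. We get
$\nabla\partial_j\phi=D^2\phi\,j+\partial_\epsilon X_\epsilon|_{\epsilon=0}$,
so the last term vanishes. Therefore $X_\epsilon=j+\epsilon^2Y_\epsilon$ for a
smooth family $Y_\epsilon\in\X$.
\end{proof}

\begin{lemma}\label{driftlemma}
Suppose that smooth families $V_\epsilon$, $Y_\epsilon\in\X$ and
$\Phi_\epsilon=\id+\epsilon\nabla\phi+O(\epsilon^2)$ satisfy \eqref{conj}. Then
$\phi-\phi_{V_0}$ is constant and $\langle Y_0\rangle=S_{V_0}$.
\end{lemma}

\begin{proof}
The density of $(\Phi_\epsilon)_*dx$ is $1-\epsilon\Delta\phi+O(\epsilon^2)$,
so the first claim follows from \eqref{first}. Write
$\Phi_\epsilon=\id+\epsilon\nabla\phi+\epsilon^2\zeta_\epsilon$. The field
$G(j+\epsilon^2Y_\epsilon)$ is closed. By \eqref{G} and \eqref{Ej}, its
coefficient of $\epsilon^2$ is
$Y_0+\partial_j\zeta_0+\nabla(\zeta_0\cdot j)+(D^2\phi)^2j$. Now apply
$\Pi\langle\cdot\rangle$, which annihilates closed fields and
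$\partial_j\zeta_0$.
\end{proof}

\section{Mean field games with prescribed flow}\label{converse}
At $W=0$ the potential has no first-order effect on the conjugacy class of the
flow. We therefore linearize at a potential that already oscillates, and
rescale.

\subsection{Free potentials}
Let $\mathrm{Sym}_d$ be the space of real symmetric matrices. We call $V$
\emph{free} if there is $N$ such that, for every $x$, the pairs
\[
\big(\partial_j^rD^2\phi_V(x),\ \partial_j^r\nabla\Delta\phi_V(x)\big),
\qquad 1\leq r\leq N,
\]
span $\mathrm{Sym}_d\times\R^d$.

\begin{lemma}\label{free}
Free trigonometric polynomials are dense in $C^\infty(\T^d)$, and one of them
has zero drift.
\end{lemma}

\begin{proof}
The map $V\mapsto\phi_V$ is an isomorphism modulo constants, so we may
prescribe $\phi_V$. Let $\phi_1$ be a trigonometric polynomial of mean zero.
Choose a finite set $K\subset\Z^d$ such that
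\begin{itemize}
\item[(a)] the numbers $|k\cdot j|$, $k\in K$, are nonzero, distinct, and
different from $|k'\cdot j|$ for every frequency $k'$ of $\phi_1$;
\item[(b)] no nonzero polynomial of degree at most $3$ vanishes on $K$.
\end{itemize}
Such a set is built one point at a time, since $\Z^d$ is not covered by
finitely many hyperplanes and the zero set of a nonzero polynomial. For
$t\neq0$ put
\[
\phi=\phi_1+t\sum_{k\in K}\cos2\pi k\cdot x ,
\]
and let $N$ be the number of nonzero values of $k\cdot j$ on the spectrum of
$\phi$.

Suppose that $(\Theta,b)\in\mathrm{Sym}_d\times\R^d$ is orthogonal to all the
pairs at a point $x$. With
$q(k)=\Theta k\cdot k+2\pi i|k|^2\,b\cdot k$, this means that
\[
\sum_k(k\cdot j)^r\,q(k)\,\hat\phi(k)\,e^{2\pi ik\cdot x}=0,\qquad 1\leq r\leq N.
\]
Group the terms by the value of $k\cdot j$. By Vandermonde's determinant each
group with $k\cdot j\neq0$ has sum zero. By (a), each $k\in K$ is alone in its
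group, so $q=0$ on $K$. By (b), $\Theta=0$ and $b=0$. Thus $\phi$ defines a
free potential, and letting $t\to0$ proves density.

If $\phi_1=0$, the frequencies of $(D^2\phi)^2j$ are $\pm k\pm k'$ with
$k,k'\in K$. By (a), only the zero frequency among them lies in $\Gamma$. So
the drift vanishes.
\end{proof}

\subsection{Construction of the potential}
We use the Nash--Moser theorem in the following form
\cite[Theorem~III.1.1.3]{Ham82}. If a smooth tame map $\mathcal P$ between tame
Fr\'echet spaces has, near $z_0$, a smooth tame family of right inverses of its
derivative, then $\mathcal P$ has a smooth local right inverse sending
$\mathcal P(z_0)$ to $z_0$. Nonlinear differential operators on a compact
manifold are smooth tame maps \cite[Section~II.2.2]{Ham82}.

\begin{prop}\label{realization}
Let $V^0$ be a free trigonometric polynomial. On a neighborhood $\mathcal N$ of
$(0,S_{V^0})$ in $\R\times\X$ there is a smooth map
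$(\epsilon,Y)\mapsto(V,\phi,\zeta)$, with $V(0,S_{V^0})=V^0$, such that
$\Phi=\id+\epsilon\nabla\phi+\epsilon^2\zeta$ is a diffeomorphism and
\[
\Phi_*(j+\epsilon^2Y)=v[\epsilon V],\qquad \Phi_*dx=m[\epsilon V]\,dx .
\]
\end{prop}

\begin{proof}
\textbf{Step 1. The equation.}
Let $\phi_0=\phi_{V^0}$ and $w=(D^2\phi_0)^2j$. Since $w$ is a trigonometric
polynomial, we can solve $\partial_j\zeta_0=\langle w\rangle-w$. Write
$\langle w\rangle=-S_{V^0}+c+\nabla f_1$ with $c\in\R^d$, and put
$f_0=f_1+\zeta_0\cdot j$. The vector $c$ is fixed from now on.

For $z=(\epsilon,\phi,\zeta,f)$ near $z_0=(0,\phi_0,\zeta_0,f_0)$, the map
$\Phi$ is a diffeomorphism. With the notation \eqref{G}, define
\[
\omega=j+2\epsilon\nabla\partial_j\phi+\epsilon^2(c+\nabla f),\qquad
X=G^{-1}\omega .
\]
Since $\omega$ is closed, so is $\Phi_*X$. By \eqref{G},
\[
X=j+\epsilon^2P(z),\qquad P(z)=G^{-1}(c+\nabla f-Ej).
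\]
The map $P$ is a nonlinear differential operator, smooth across $\epsilon=0$,
and $P(z_0)=S_{V^0}$ by \eqref{Ej}. We shall find a local right inverse of
$\mathcal P(z)=(\epsilon,P(z))$. Its target is the product of $\R$ with the
space of all smooth fields.

\textbf{Step 2. An algebraic problem.}
Regard $G^{-1}$ as a symmetric contravariant tensor. On such tensors the Lie
derivative is $\Lie_XT=\partial_XT-DX\,T-T\,DX^T$. Put
\[
T_r=(-\Lie_X)^rG^{-1},\qquad r\geq0 .
\]
We have $G^{-1}=I-2\epsilon D^2\phi+O(\epsilon^2)$ and $X=j+O(\epsilon^2)$.
Hence $T_r=\epsilon A_r$ for $r\geq1$, where the symmetric matrix $A_r$ is a
smooth function of $\epsilon$ and of a finite jet of $(\phi,\zeta,f)$. At
$\epsilon=0$,
\[
A_r=-2(-\partial_j)^rD^2\phi,\qquad \dv A_r=-2(-\partial_j)^r\nabla\Delta\phi .
\]
By freeness and compactness, for $z$ near $z_0$ the linear map
\[
\Lambda:\R^N\to\mathrm{Sym}_d\times\R^d,\qquad
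\Lambda a=\sum_{r=1}^Na_r\,(A_r,\dv A_r),
\]
is onto at every $x$. Given a smooth field $Z$, define functions
$a_1,\dots,a_N$ by $a=\Lambda^T(\Lambda\Lambda^T)^{-1}(0,-Z)$. Then
\begin{equation}\label{nash}
\sum_rA_r\nabla a_r=\dv\Big(\sum_ra_rA_r\Big)-\sum_ra_r\dv A_r=Z .
\end{equation}

\textbf{Step 3. The linearized equation.}
Define
\[
\chi=\sum_r\partial_X^{\,r-1}a_r,\qquad
\eta_1=\sum_r\sum_{s=1}^{r-1}A_s\nabla\partial_X^{\,r-1-s}a_r,\qquad
\eta=G^{-1}\nabla\chi+\epsilon\eta_1 .
\]
Thus $\eta=\sum_r\sum_{s=0}^{r-1}T_s\nabla\partial_X^{\,r-1-s}a_r$. For any
function $a$ we have
$\Lie_X(T_s\nabla a)=T_s\nabla\partial_Xa-T_{s+1}\nabla a$. So the sum over $s$
telescopes, and \eqref{nash} gives
\begin{equation}\label{telescope}
\Lie_X\eta=G^{-1}\nabla\partial_X\chi-\epsilon Z .
\end{equation}

Keep $\epsilon$ fixed and consider the variation
\begin{equation}\label{variation}
\dot\phi=\chi,\qquad
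\dot\zeta=D\Phi\,\eta_1-D\Phi^{-T}M^T\nabla\chi,\qquad
\dot f=\omega\cdot\eta_1+2\epsilon\,P\cdot\nabla\chi .
\end{equation}
Using $D\Phi\,G^{-1}=D\Phi^{-T}=I-\epsilon D\Phi^{-T}M^T$ and
$\omega\cdot\eta=\partial_X\chi+\epsilon\,\omega\cdot\eta_1$, we find
\[
\dot\Phi=\epsilon D\Phi\,\eta,\qquad
\dot\omega=\epsilon\nabla(\partial_X\chi+\omega\cdot\eta).
\]
The first identity gives $\dot G=\epsilon\Lie_\eta G$. Since $\omega$ is a
closed form, the second reads
$\dot\omega=\epsilon(\Lie_\eta\omega+\nabla\partial_X\chi)$. By
\eqref{telescope}, the variation of $X=G^{-1}\omega$ is therefore
\[
\dot X=\epsilon\big(\Lie_\eta X+G^{-1}\nabla\partial_X\chi\big)
=\epsilon\big(-\Lie_X\eta+G^{-1}\nabla\partial_X\chi\big)=\epsilon^2Z .
\]
Thus $\dot P=Z$ for $\epsilon\neq0$, and by continuity also for $\epsilon=0$.

Let $R(z)Z$ denote the variation \eqref{variation}. It is a differential
operator in $(z,Z)$, linear in $Z$ and smooth in $\epsilon$. Consequently
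\[
(\dot\epsilon,Z)\mapsto
\big(\dot\epsilon,\ R(z)(Z-\dot\epsilon\,\partial_\epsilon P(z))\big)
\]
is a smooth tame family of right inverses of $D\mathcal P(z)$. The Nash--Moser
theorem gives a smooth map $z(\epsilon,Y)$ with $\mathcal P(z)=(\epsilon,Y)$
and $z(0,S_{V^0})=z_0$.

\textbf{Step 4. The game.}
Restrict this map to $Y\in\X$, and put $v=\Phi_*(j+\epsilon^2Y)$ and
$m\,dx=\Phi_*dx$. Then $v$ is closed, $\dv(mv)=0$, and $\int mv\,dx=j$ by
\eqref{mean}. So we have a solution of $(E)_{W,j}$ with
\[
W=g(m)-g(1)-\tfrac12|v|^2+\tfrac12|j|^2,\qquad \bar H=\tfrac12|j|^2-g(1).
\]
At $\epsilon=0$ we have $W=0$ and the solution is trivial. Hence $W=\epsilon V$
with $V$ smooth in $(\epsilon,Y)$, and on a small neighborhood $\mathcal N$ our
solution is that of Lemma~\ref{existence}. By Lemma~\ref{driftlemma},
$V(0,S_{V^0})-V^0$ is constant. We subtract this constant from $V$, which
changes only $\bar H$.
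\end{proof}

\begin{proof}[Proof of Theorem~\ref{main1}(ii) and (iii)]
By Lemma~\ref{free} we may apply Proposition~\ref{realization} with
$S_{V^0}=0$. For (ii), choose $\lambda>0$ with $(0,\lambda^2Y_0)\in\mathcal N$,
and evaluate at $(\epsilon/\lambda,\lambda^2Y_\epsilon)$. Then \eqref{conj}
holds with $V_\epsilon=\lambda^{-1}V(\epsilon/\lambda,\lambda^2Y_\epsilon)$.

For (iii), fix $\delta>0$ so small that $(\delta,0)\in\mathcal N$ and
$\delta V(\delta,0)$ lies in the interior of the given neighborhood. For small
$Y$ take $W=\delta V(\delta,\delta^{-2}Y)$.
\end{proof}

\section{Diophantine and non-Diophantine currents}\label{arith}

\subsection{$j$ is Diophantine}
We use the theorem of Arnold and Moser \cite{Arn61,Mos66}: every smooth field
close enough to a Diophantine $j$ has the form $\lambda+\Psi_*j$, with
$\lambda\in\R^d$ and $\Psi$ a smooth diffeomorphism close to the identity. The
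removal of $\lambda$ by a rotation vector is also classical; see
\cite{Her79,Kar18}.

\begin{proof}[Proof of Theorem~\ref{main2}(a)]
Write $v=v[W]=\lambda+\Psi_*j$ and $\Psi^{-1}=\id+\chi$. Then
$(I+D\chi)(v-\lambda)=j$. We integrate against $m=m[W]$ and use
$\int mv\,dx=j$ and $\int m\,\partial_v\chi\,dx=0$. This gives
$(I+\int mD\chi\,dx)\lambda=0$. Since $D\chi$ is small, $\lambda=0$.
\end{proof}

\subsection{$j$ is not Diophantine}
Given independent vectors $k_1,k_2,k_3\in\Z^d$, put
\begin{equation}\label{pi}
\pi(x)=(k_1\cdot x,\ k_2\cdot x,\ k_3\cdot x)=(y,s)\in\T^2\times\T ,
\end{equation}
and choose $e_1,e_2,e_3\in\R^d$ with $k_a\cdot e_b=\delta_{ab}$. The map $\pi$
sends Lebesgue measure to Lebesgue measure. A field $B$ on $\T^3$ has the lift
$\tilde B=\sum_a(B_a\circ\pi)e_a$, which satisfies $D\pi\,\tilde B=B\circ\pi$.
If $B$ is divergence-free of mean zero, then $\tilde B\in\X$. We write
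$\nabla^\perp=(\partial_{y_2},-\partial_{y_1})$.

The next lemma is the usual argument for topological horseshoes \cite{KY01}.
We give it because the perturbed flow need not descend to $\T^3$.

\begin{lemma}\label{robust}
Let $B$ be a smooth field on $\T^3$ and $U\subset\T^2$ an open disc. Suppose
that $U\times\T$ is invariant and that $B_3>0$ there. Suppose also that the
return map $F$ of $U\times\{0\}$ has positive topological entropy on an
invariant closed disc. Then there are $\sigma,c>0$ such that every smooth field
$Z$ on $\T^d$ with $\|D\pi\,Z-B\circ\pi\|_\infty\leq\sigma$ satisfies
$\htop(Z)\geq c$.
\end{lemma}

\begin{proof}
By Katok's theorem \cite{Kat80}, \cite[Theorem~S.5.9]{KH95}, some iterate $F^n$
has a Smale horseshoe in $U$. So there are a chart $(\xi_1,\xi_2)$ in $U$, a
square $Q=[-1,1]^2$ in it, and disjoint closed strips $Q_0,Q_1\subset Q$
running from bottom to top, with the following property. The set $F^n(Q_i)$
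lies in the band $|\xi_2|<1$ of the chart, and the two long sides of $Q_i$ are
sent one into $\{\xi_1<-1\}$ and one into $\{\xi_1>1\}$.

Let $\Sigma=\pi^{-1}(Q\times\{0\})$, and let $T-1$ bound the $n$-th return time
of $B$ on $Q$. By Gronwall's inequality, the projection of the $Z$-orbit of
$x\in\Sigma$ stays $O(\sigma)$-close to a $B$-orbit up to time $T$. For small
$\sigma$, the coordinate $s$ increases along it at a speed bounded below. It
has increased by $n$ at a time at most $T$. The point $\mathcal R(x)$ then
reached depends continuously on $x$, and
$y(\mathcal R(x))=F^n(y(x))+O(\sigma)$.

Call a path in $\Sigma$ a crossing if it joins $\{\xi_1=-1\}$ to $\{\xi_1=1\}$.
For small $\sigma$ and each $i\in\{0,1\}$, every crossing contains a subpath
over $Q_i$ whose image under $\mathcal R$ is a crossing. By induction, for each
word $(i_0,\dots,i_{L-1})$ there is $x\in\Sigma$ with
$y(\mathcal R^l(x))\in Q_{i_l}$ for $0\leq l<L$.

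Suppose that two of these orbits stay $\kappa$-close on $[0,LT]$. Their lifted
coordinates $s$ then differ by $O(\kappa)$. Hence so do their $l$-th return
times, and so do the values of $y$ at these returns, uniformly in $l$. As $Q_0$
and $Q_1$ are disjoint, the two words coincide if $\kappa$ is small,
independently of $L$. We have found $2^L$ orbits that are $\kappa$-separated on
$[0,LT]$, so $\htop(Z)\geq T^{-1}\log2$.
\end{proof}

Let $\mathcal C$ be the interior of the set of smooth fields on $\T^d$ with
positive topological entropy. It is invariant under smooth conjugacy. We shall
use \cite[Theorem~A]{BT19}: a smooth area-preserving diffeomorphism of a
surface, in our case a closed disc, that has a non-hyperbolic periodic point is
a $C^\infty$ limit of area-preserving diffeomorphisms with positive metric
entropy.

\begin{lemma}\label{density}
Let $d\geq3$ and let $j$ be non-Diophantine. Let $S\in\X$ be such that
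$\partial_jS=0$ and $X=j+S$ has no zeros. Assume that $S=0$ or $\rho\leq2$.
Then $X$ is a limit of fields in $(j+\X)\cap\mathcal C$ that have positive
metric entropy with respect to $dx$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Suppose that $X'\in j+\X$ depends only on
$y=(k\cdot x,l\cdot x)$, where $k,l\in\Z^d$ are independent. Then
$\bar X=(k\cdot X',l\cdot X')$ is a divergence-free field on $\T^2$, so locally
$\bar X=\nabla^\perp\psi_0$. We claim that $X$ can be approximated by such
fields $X'$ for which $\psi_0$ has a critical point $y^*$ with semidefinite
Hessian. Fix a smooth $\beta:\T\to\R$ of mean zero with $\beta=1$ near $0$.
Since $\rho=0$ forces $S=0$, there are three cases.

(i) Suppose $S=0$. For every $n$ there is $k\in\Z^d$ with $|k|\geq2$ and
$|k\cdot j|\leq|k|^{-n^2}$. As $d\geq3$, there are two independent integer
vectors $l_1,l_2\perp k$ of length at most $|k|$. Apply the pigeonhole
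principle to the numbers $(a_1l_1+a_2l_2)\cdot j$ with integers
$0\leq a_1,a_2\leq\lceil|k|^n\rceil$. We obtain a nonzero integer vector
$l\perp k$ with
\[
|l|\leq4|k|^{n+1},\qquad |l\cdot j|\leq2|j|\,|k|^{1-n}.
\]
Put
\[
X'=j-\beta(l\cdot x)\frac{k\cdot j}{|k|^2}\,k-\beta(k\cdot x)\frac{l\cdot j}{|l|^2}\,l .
\]
Then $X'\in j+\X$, and $\bar X$ vanishes near $y^*=0$. For each $r$,
\[
\|X'-j\|_{C^r}\leq C_r\big(|k|^{r(n+1)-n^2}+|k|^{r+1-n}\big)\longrightarrow0
\qquad(n\to\infty).
\]

(ii) Suppose $\rho=1$, say $\Gamma=\Z k$. Then $X$ depends only on $k\cdot x$,
and $k\cdot X=0$. Take $X'=X+\beta(k\cdot x)e$, with a small $e\perp k$ such
that $X'(0)$ is a rational vector. As $d\geq3$, there is $l\in\Z^d$,
independent of $k$, with $l\cdot X'(0)=0$. Then $\psi_0$ depends only on $y_1$
and is critical at $y^*=0$.

(iii) Suppose $\rho=2$. Take $X'=X$ and a basis $k,l$ of $\Gamma$. Then
$\bar X$ has mean zero, so $\psi_0$ is globally defined. Let $y^*$ be a minimum
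point.

\textbf{Step 2.} We may assume that $X'$ has no zeros. Choose $\nu\in\Z^d$ such
that $b(y)=\nu\cdot X'$ is positive at $y^*$. Since $\bar X(y^*)=0$, the
vectors $k,l,\nu$ are independent, and we use them in \eqref{pi}. For a small
smooth function $\psi(y,s)$, let $X''$ be the sum of $X'$ and the lift of
$(\nabla^\perp\psi,0)$. Then $X''\in j+\X$, and near $\{y^*\}\times\T$ it
projects to
\[
B=\big(\nabla^\perp(\psi_0+\psi),\ b(y)\big).
\]
A first such change, with $\psi$ independent of $s$ and quadratic near $y^*$,
makes $y^*$ a nondegenerate extremum of $\psi_0$. Choose small discs
$U_0\Subset U$ around $y^*$ bounded by level curves of $\psi_0$, with $U_0$
closed, $U$ open and $b>0$ on $\overline U$.

For $\psi$ supported in $U\times(0,1)$, the return map of $B$ is the time-one
map of the Hamiltonian $\psi_0+\psi$ for the area form $b\,dy$. Let
$\varphi^s$ be the Hamiltonian flow of $\psi_0$. The fixed point $y^*$ of
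$\varphi^1$ is not hyperbolic. By \cite{BT19} there is an area-preserving
diffeomorphism $F_1$ of $U_0$, arbitrarily close to the identity, such that
$\varphi^1\circ F_1$ has positive metric entropy.

In Darboux coordinates $F_1$ has a small generating function. Extending this
function and cutting it off, we see that $F_1$ is the restriction of the
time-one map of a small Hamiltonian $\psi'$ supported in $U\times(0,1)$. Take
$\psi(y,s)=\psi'(\varphi^{-s}(y),s)$. The return map of $B$ then equals
$\varphi^1\circ F_1$ on $U_0$. By Abramov's formula $B$ has positive metric
entropy, and so does its measure-preserving extension $X''$. Finally,
$X''\in\mathcal C$ by Lemma~\ref{robust}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main2}(b) and (c)]
Part (b) follows from Lemma~\ref{density} with $S=0$ and
Theorem~\ref{main1}(iii).

For (c), let $\mathcal G_n$ be the set of $V$ such that
$\epsilon V\in\mathcal W$ and $v[\epsilon V]\in\mathcal C$ for some
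$\epsilon\in(0,1/n)$. It is open, so by Baire's theorem it suffices to show
that it is dense. Let $V^0$ be a free trigonometric polynomial, and let
$V(\epsilon,Y)$ be given by Proposition~\ref{realization}. Fix
$\epsilon\in(0,1/n)$ so small that $V(\epsilon,S_{V^0})$ is as close to $V^0$
as we wish and $j+\epsilon^2S_{V^0}$ has no zeros. By Lemma~\ref{density} there
are $Y\in\X$ arbitrarily close to $S_{V^0}$ with
$j+\epsilon^2Y\in\mathcal C$. For these, $V(\epsilon,Y)\in\mathcal G_n$. Thus
$V^0\in\overline{\mathcal G_n}$, and we conclude by Lemma~\ref{free}.
\end{proof}

\section{The entropy rate with vanishing potential}\label{rate}
We now fix $V$ and average out the non-resonant modes.

\begin{lemma}\label{averaging}
There are diffeomorphisms $\Psi_\epsilon$ and fields $Z_\epsilon$ with
$(\Psi_\epsilon)_*(j+\epsilon^2Z_\epsilon)=v[\epsilon V]$, such that
$\Psi_\epsilon\to\id$ and $Z_\epsilon\to S_V$ in $C^\infty$ as $\epsilon\to0$.
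\end{lemma}

\begin{proof}
Let $\Phi_\epsilon$ and $Y_\epsilon$ be as in the proof of
Theorem~\ref{main1}(i). By Lemma~\ref{driftlemma}, $Y_0-S_V$ has no Fourier
modes in $\Gamma$. So for every $n$ there is a trigonometric polynomial
$\theta_n$ with $\|Y_0-S_V-\partial_j\theta_n\|_{C^n}\leq1/n$. The pullback of
$j+\epsilon^2Y_\epsilon$ by $\id+\epsilon^2\theta_n$ is
\[
j+\epsilon^2\big(Y_0-\partial_j\theta_n+O(\epsilon)\big),
\]
where the remainder is measured in $C^n$ for fixed $n$. Take
$\Psi_\epsilon=\Phi_\epsilon\circ(\id+\epsilon^2\theta_n)$, with
$n=n(\epsilon)\to\infty$ slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main3}]
(i). After the conjugacy and a rescaling of time, the field $v[\epsilon V]$
becomes $\epsilon^{-2}j+Z_\epsilon$. Write its orbits as
$\xi(t)+tj/\epsilon^2$. Then
\begin{equation}\label{moving}
\dot\xi=Z_\epsilon(\xi+tj/\epsilon^2).
\end{equation}
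Since $\partial_jS_V=0$, the right-hand side converges to $S_V(\xi)$ in
$C^\infty$, uniformly in $t$. This proves the convergence of the orbits.

Now let $S\in\X$ satisfy $\partial_jS=0$, and apply Theorem~\ref{main1}(ii)
with $Y_\epsilon=S$. The family $\Phi_\epsilon$ constructed there has the form
required in Lemma~\ref{driftlemma}. Hence $S=\langle S\rangle=S_{V_0}$.

(ii). Conjugacy and rescaling give
\begin{equation}\label{scale}
\htop(v[\epsilon V])=\epsilon^2\,\htop(\epsilon^{-2}j+Z_\epsilon).
\end{equation}
Let $\T_j$ be the closure of $\R j$ in $\T^d$. By \eqref{moving}, the time-one
map of $\epsilon^{-2}j+Z_\epsilon$ is $\tau_\epsilon\circ F_\epsilon$. Here
$\tau_\epsilon$ is a translation by an element of $\T_j$, and $F_\epsilon$
converges in $C^\infty$ to the time-one map $F$ of $S_V$.

Every sequence $\epsilon\to0$ has a subsequence along which
$\tau_\epsilon\to\tau$. The translation $\tau$ is an isometry commuting with
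$F$, so $\htop(\tau\circ F)=\htop(F)$. Topological entropy is finite and upper
semicontinuous on $C^\infty$ diffeomorphisms \cite{Yom87,New89}. This proves
the inequality.

The flow of $S_V$ commutes with the free action of the compact group $\T_j$. By
Bowen's theorem on group extensions \cite{Bow71}, it has the same entropy as
the quotient flow on $\T^d/\T_j\cong\T^\rho$. Flows on compact manifolds of
dimension at most two have zero entropy \cite{You77}. So $\htop(S_V)=0$ when
$\rho\leq2$.

(iii). Choose independent $k_1,k_2,k_3\in\Gamma$ in \eqref{pi}, so that
$D\pi\,j=0$. Fix a small disc $U\subset\T^2$ and a smooth function $b(y)$ of
mean zero with $b=1$ on $U$. As in the proof of Lemma~\ref{density}, there is a
Hamiltonian $\psi$ supported in $U\times(0,1)$ whose time-one map has positive
entropy on an invariant closed disc. The field $B=(\nabla^\perp\psi,b)$ is
divergence-free, has mean zero and satisfies the hypotheses of
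Lemma~\ref{robust}. Let $\sigma$ and $c$ be given by that lemma, and put
\[
\mathcal O=\big\{V:\ \|D\pi\,S_V-B\circ\pi\|_\infty<\sigma\big\}.
\]
This set is open by \eqref{drift}. It is nonempty by (i), because
$\tilde B\in\X$ and $\partial_j\tilde B=0$. For $V\in\mathcal O$ and small
$\epsilon$,
\[
\|D\pi(\epsilon^{-2}j+Z_\epsilon)-B\circ\pi\|_\infty
=\|D\pi\,Z_\epsilon-B\circ\pi\|_\infty<\sigma .
\]
Lemma~\ref{robust} and \eqref{scale} now give
$\htop(v[\epsilon V])\geq c\,\epsilon^2$.
\end{proof}

\begin{thebibliography}{CQTS18}
\bibitem[Arn61]{Arn61} V.~I. Arnold, Small denominators I. Mapping the circle
onto itself, Izv. Akad. Nauk SSSR Ser. Mat. 25 (1961).
\bibitem[BM15]{BM15} M. Briane and G.~W. Milton, Isotropic realizability of
current fields in $\R^3$, arXiv:1409.7658.
\bibitem[Bow71]{Bow71} R. Bowen, Entropy for group endomorphisms and
homogeneous spaces, Trans. Amer. Math. Soc. 153 (1971).
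\bibitem[BT19]{BT19} P. Berger and D. Turaev, On Herman's positive entropy
conjecture, Adv. Math. 349 (2019), arXiv:1704.02473.
\bibitem[Car13]{Car13} P. Cardaliaguet, Long time average of first order mean
field games and weak KAM theory, Dyn. Games Appl. 3 (2013).
\bibitem[CQTS18]{CQTS18} Y. Cai, H. Qi, Y. Tan and X. Su, Convergence of
one-dimensional stationary mean field games with vanishing potential,
arXiv:1805.11068.
\bibitem[GNP18]{GNP18} D.~A. Gomes, L. Nurbekyan and M. Prazeres,
One-dimensional stationary mean-field games with local coupling, Dyn. Games
Appl. 8 (2018).
\bibitem[Gro86]{Gro86} M. Gromov, Partial differential relations, Springer,
1986.
\bibitem[Ham82]{Ham82} R.~S. Hamilton, The inverse function theorem of Nash and
Moser, Bull. Amer. Math. Soc. 7 (1982).
\bibitem[Her79]{Her79} M.~R. Herman, Sur la conjugaison diff\'erentiable des
diff\'eomorphismes du cercle \`a des rotations, Publ. Math. IH\'ES 49 (1979).
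\bibitem[HMC06]{HMC06} M. Huang, R.~P. Malham\'e and P.~E. Caines, Large
population stochastic dynamic games: closed-loop McKean--Vlasov systems and the
Nash certainty equivalence principle, Commun. Inf. Syst. 6 (2006).
\bibitem[Kar18]{Kar18} N. Karaliolios, Local rigidity of Diophantine
translations in higher-dimensional tori, Regul. Chaotic Dyn. 23 (2018).
\bibitem[Kat80]{Kat80} A. Katok, Lyapunov exponents, entropy and periodic
orbits for diffeomorphisms, Publ. Math. IH\'ES 51 (1980).
\bibitem[KH95]{KH95} A. Katok and B. Hasselblatt, Introduction to the modern
theory of dynamical systems, with a supplement by A. Katok and L. Mendoza,
Cambridge University Press, 1995.
\bibitem[KY01]{KY01} J. Kennedy and J.~A. Yorke, Topological horseshoes, Trans.
Amer. Math. Soc. 353 (2001).
\bibitem[Les24]{Les24} D.~R. Lester et al., Is chaotic advection inherent to
heterogeneous Darcy flow?, arXiv:2412.05419.
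\bibitem[LL07]{LL07} J.-M. Lasry and P.-L. Lions, Mean field games, Jpn. J.
Math. 2 (2007).
\bibitem[Ma\~n92]{Man92} R. Ma\~n\'e, On the minimizing measures of Lagrangian
dynamical systems, Nonlinearity 5 (1992).
\bibitem[Mos65]{Mos65} J. Moser, On the volume elements on a manifold, Trans.
Amer. Math. Soc. 120 (1965).
\bibitem[Mos66]{Mos66} J. Moser, A rapidly convergent iteration method and
non-linear differential equations II, Ann. Scuola Norm. Sup. Pisa 20 (1966).
\bibitem[Nas56]{Nas56} J. Nash, The imbedding problem for Riemannian manifolds,
Ann. of Math. 63 (1956).
\bibitem[New89]{New89} S.~E. Newhouse, Continuity properties of entropy, Ann.
of Math. 129 (1989).
\bibitem[Ni24]{Ni24} P. Ni, Time periodic solutions of first order mean field
games from the perspective of Mather theory, arXiv:2401.07155.
\bibitem[Tao17]{Tao17} T. Tao, On the universality of potential well dynamics,
Dyn. Partial Differ. Equ. 14 (2017), arXiv:1707.02389.
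\bibitem[Yom87]{Yom87} Y. Yomdin, Volume growth and entropy, Israel J. Math. 57
(1987).
\bibitem[You77]{You77} L.-S. Young, Entropy of continuous flows on compact
2-manifolds, Topology 16 (1977).
\end{thebibliography}

\end{document}
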